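# When Does an Indirect Supervision Signal Have a Loss Function?

Claude

*Autonomous unpublished manuscript*

## Abstract

The usual way to learn from an indirect supervision signal is to minimize an annotation loss over both the classifier and a model of the unknown transition. Wang, Ning and Roth gave three conditions under which this succeeds. We ask whether every learnable signal has a loss that meets them. We consider signals in which each of $c$ labels confines the law of the annotation to a known convex set, with arbitrary dependence on the instance. For linear classifiers in the plane, and for every larger class of finite dimension, we prove that modeling the transition gains nothing. If any loss meets the three conditions, then so does a fixed table indexed by the predicted label and the annotation, and tables attain the best identifiability level. A table exists exactly when the signal has no *circulation*, an analogue of a Condorcet cycle. This gives a sharp threshold: separation degree above $\log(c-1)$ guarantees a loss, while separation degree equal to $\log(c-1)$ does not. Every separated signal is nevertheless learnable by comparing hypotheses in pairs.

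## 1 Introduction

We study classification problems in which the learner never sees the label of an instance. It sees an annotation instead, such as a noisy label, a set of candidates or the outcome of a comparison. Wang, Ning and Roth [1] represent the learner's prior knowledge by a class of transitions from labels to annotations. They prove that empirical risk minimization (ERM) succeeds under three conditions: *complexity*, *consistency* and *identifiability*. They verify the last two through *separation*, which requires different labels to induce different annotation laws.

Their paper uses two kinds of loss. Cross-entropy fits the transition along with the classifier. It needs only separation, but it pays for the complexity of the transition class, and this can be infinite when the annotator may behave differently on every instance. The loss built from *concentration sets* ignores the transition and avoids that cost, but it needs more than separation. Between the two lies a large design space, since any loss can be combined with any auxiliary model. This suggests a question:

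> *Does every learnable signal have some loss that satisfies the three conditions?*

The answer is no, even for simple signals. Suppose there are ten labels, and an annotator is shown a random pair of them and picks one. When the pair contains the true label, the annotator errs with probability at most $\nu$. Otherwise the choice is arbitrary. Linear classifiers are learnable from this signal for every $\nu<1/2$, but a loss satisfying the three conditions exists only for $\nu<1/10$.

Our contributions are as follows.

1. We prove that no loss of finite complexity has a better identifiability level than the best fixed table (Theorems 4.2 and 4.3). Exceeding that level up to a slack $\varepsilon$ requires complexity polynomial in $1/\varepsilon$.
2. We identify circulations as the only obstruction, and show that $\log(c-1)$ is the exact threshold on the separation degree that rules them out (Theorem 5.3).
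3. We show that joint supervision creates circulations at low noise rates. Cross-entropy is then inconsistent with every transition model of finite complexity, although the problem is learnable at rate $O(\log m/m)$ (Sections 5.2 and 5.3).

The proofs are in the Appendix.

## 2 Related Work

**Losses for Indirect Supervision.** Losses have been constructed for known, reconstructible transitions [2], for partly known mixing matrices [3], for superset annotations [4] and for multi-instance supervision [5]. Zhu et al. [6] show that, with deterministic labels, ignoring instance-dependent label noise preserves the Bayes classifier exactly when the transition is diagonally dominant. These results concern particular losses or losses of a prescribed form. Our lower bound covers all bounded losses, including those with fitted auxiliary parameters and those designed for the hypothesis class. It also differs from the known failures of ERM in [7, 8], where the loss is part of the problem and cannot be redesigned.

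**Pairwise Testing.** The closest model is that of Wu, Grama and Szpankowski [9], who study online classification with convex families of annotation laws. They note that their estimation-based method does not extend directly beyond two labels, and they turn to pairwise tests. Our results show that, in the batch setting, loss minimization meets a real obstruction at this point. The learner in Section 5.3 is a standard test-based estimator in the style of [10], and we claim no novelty for its design.

**Elicitation and Voting.** Loss tables correspond to power diagrams, as in the elicitation of finite properties [11]. Their duality with circulations is a routine minimax argument, akin to cyclic monotonicity [12]. The threshold $1/c$ in Section 5.2 parallels the supermajority quota at which the Borda rule becomes Condorcet consistent [13]. These ideas concern tables only. To our knowledge, the reduction from arbitrary losses to tables and the threshold $\log(c-1)$ are new.

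## 3 Preliminaries

The label space is $\mathcal Y=\{1,\dots,c\}$ with $c\ge2$, and the annotation space $\mathcal O$ is finite. Singletons of the instance space $\mathcal X$ are measurable. A hypothesis class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ has Natarajan dimension $d_{\mathcal H}$, and we make the usual measurability assumptions on it. Dimensions equal to $0$ are replaced by $1$. We use Natarajan's lemma: $\mathcal H$ has at most $(nc^2)^{d_{\mathcal H}}$ restrictions to $n$ points [14, Lemma 29.4].

A *signal* is a tuple $\mathcal D=(\mathcal D_1,\dots,\mathcal D_c)$ of nonempty compact convex sets of distributions on $\mathcal O$. Its transition class $\mathcal T_{\mathcal D}$ consists of all measurable maps $T$ from $\mathcal X$ to stochastic matrices whose $i$th row $T(x)_i$ always lies in $\mathcal D_i$. The *separation degree* of [1] is then

$$\gamma=\min_{i\ne j}\ \inf_{Q\in\mathcal D_i,\,Q'\in\mathcal D_j}\mathrm{KL}(Q\,\|\,Q').$$

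The signal is *separated* if $\gamma>0$, or equivalently if the families are pairwise disjoint.

A *task* consists of a target $h_0\in\mathcal H$, a distribution $D_X$ and a transition $T_0\in\mathcal T_{\mathcal D}$. It generates $X\sim D_X$ and $O\sim T_0(X)_{h_0(X)}$, with joint law $P$. The risk is $R(h)=D_X(h\ne h_0)$. For a function $\ell$ on $\mathcal X\times\mathcal O$, we write $P\ell$ for its integral and $\ell(x)$ for the vector $\ell(x,\cdot)$.

A *loss model* assigns to each $h\in\mathcal H$ a nonempty set $\mathcal L_h$ of measurable functions $\mathcal X\times\mathcal O\to[0,1]$. Put

$$\mathcal L=\bigcup_h\mathcal L_h,\qquad S_P(h)=\inf_{\ell\in\mathcal L_h}P\ell .$$

ERM minimizes $S_{\widehat P}(h)$, where $\widehat P$ is the empirical measure. Every bounded annotation loss $\ell_{\mathcal O}$ of [1] gives a loss model after rescaling: take $\mathcal L_h=\{\ell_{\mathcal O}(h(\cdot),T,\cdot)\}_T$. We allow arbitrary auxiliary parameters and penalties as well.

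The *dimension* $d$ of the model is its weak VC-major dimension. This is the supremum over $a\in\mathbb R$ of the VC dimension of $\{\{\ell>a\}:\ell\in\mathcal L\}$. The conditions of [1, Theorem 4.2] read:

- **[C1]** (Complexity) $d<\infty$.
- **[C2]** (Consistency) $h_0$ minimizes $S_P$.
- **[C3]** (Identifiability) $\inf_{h:R(h)>0}\,(S_P(h)-S_P(h_0))/R(h)>0$.

We call a model *$(\eta,\varepsilon)$-identifying* if, for every task and every $h$,

$$S_P(h)\ge S_P(h_0)+\eta R(h)-\varepsilon .$$

For $\eta>0$ and $\varepsilon=0$, this says that [C2] and [C3] hold on all tasks with identifiability level at least $\eta$.

## 4 General Conditions for the Existence of a Loss

The simplest loss model is a *table* $u=(u_1,\dots,u_c)$ with $u_k\in[0,1]^{\mathcal O}$. It charges $u_{h(x)}(o)$ and has no auxiliary parameter. The concentration loss of [1, Proposition 5.5] is a table with entries in $\{0,1\}$. Define the *table margin* of the signal by

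$$\kappa=\max_u\ \min_{i\ne j}\ \min_{Q\in\mathcal D_i}\ \langle Q,u_j-u_i\rangle\ \in[0,1].$$

An optimal table is $(\kappa,0)$-identifying. Its dimension satisfies $2^d\le(dc^2)^{d_{\mathcal H}}$, so it is finite whenever $d_{\mathcal H}$ is.

For finite $\mathcal H$, other models can do better. One can fit a separate annotation law on each cell of the partition generated by $\mathcal H$, and with squared loss this works for every separated signal. We therefore need a richness assumption, which is a $c$-ary version of Littlestone's trees [15].

**Definition 4.1 (Complete tree).** The class $\mathcal H$ *shatters a complete tree of depth* $n\le\infty$ if there are points $x_\sigma$, indexed by the words $\sigma$ over $\mathcal Y$ of length less than $n$, with the following property. For every word $\sigma$ of length $n$, some $h\in\mathcal H$ satisfies $h(x_{\sigma_1\cdots\sigma_{t-1}})=\sigma_t$ for all $t$.

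Linear classifiers in $\mathbb R^2$ shatter an infinite complete tree. To see this, let $v_1,\dots,v_c$ be the $c$th roots of unity, and put $h_z(x)=\arg\max_k\langle v_k,x-z\rangle$. If $U$ is a closed disc with center $x$, then each set $\{z\in U:h_z(x)=k\}$ contains a smaller closed disc. Iterating builds the tree, and the nested discs along an infinite branch have a common point.

Our main result says that, on such classes, auxiliary parameters cannot improve on a table.

**Theorem 4.2 (Collapse to tables).** *There is a universal constant $C$ with the following property. Suppose $\mathcal H$ shatters a complete tree of depth $n\le\infty$. If a loss model is $(\eta,\varepsilon)$-identifying with $\kappa<\eta\le1$, and $g=\eta-\kappa$, then its dimension satisfies*

$$d\ \ge\ \frac{g^2}{C}\,\min\{n,1/\varepsilon\}^{g/4}.$$

*In particular, $d=\infty$ when $n=\infty$ and $\varepsilon=0$.*

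To beat $\kappa$ at a point, a model must adapt to the particular annotation law there. A model of finite dimension cannot do this at many points at once. The difficulty is that it may adapt at a few deep points of a branch while undoing its earlier adaptations. We show, by induction over scales, that each scale of undoing lowers the attainable average loss by $g/2$. This can happen only $2/g$ times.

The next theorem allows the level in [C3] to depend on the task.

**Theorem 4.3 (Existence of a loss).** *Suppose $d_{\mathcal H}<\infty$ and $\mathcal H$ shatters an infinite complete tree.*

1. *The largest $\eta$ for which some model satisfying [C1] is $(\eta,0)$-identifying equals $\kappa$.*
2. *If $\kappa=0$, then every model satisfying [C1] violates [C3] on some task.*

*Hence some model satisfies [C1]–[C3] on every task if and only if $\kappa>0$.*

Polynomial dependence on $1/\varepsilon$ is the correct behavior in Theorem 4.2, as the following construction shows.

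**Proposition 4.4 (Approximate losses).** *Let $\mathcal D$ be separated, and let $\Delta$ be the least Euclidean distance between two of its families. If $d_{\mathcal H}<\infty$ and $0<\varepsilon\le1/2$, there is a $(\Delta^2/8,\varepsilon)$-identifying model of dimension $O\big((d_{\mathcal H}/\varepsilon)\log(c\,d_{\mathcal H}/\varepsilon)\big)$.*

Thus, for a class as in Theorem 4.3, a separated signal with $\kappa=0$ and fixed $\eta\in(0,\Delta^2/8]$, the least possible dimension is $(1/\varepsilon)^{\Theta(1)}$. For $\eta\le\kappa$, it does not grow with $1/\varepsilon$ at all.

## 5 Circulation

We now determine when $\kappa$ vanishes.

### 5.1 Circulation and the Separation Degree

**Definition 5.1 (Circulation).** A *flow* consists of a probability distribution $(w_{ij})$ on ordered pairs $i\ne j$, together with laws $P_{ij}\in\mathcal D_i$. It is a *circulation* if

$$\sum_{i\ne k}w_{ik}P_{ik}=\sum_{j\ne k}w_{kj}P_{kj}\qquad\text{for every label }k.$$

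Think of $i$ as the true label and $j$ as a rival. In a circulation, each label sees the same annotations when it is the rival as when it is the truth. No table can then favor the truth on average.

**Proposition 5.2 (Duality).** *We have*

$$\kappa=\min_{\text{flows}}\ \max_u\ \sum_{i\ne j}w_{ij}\langle P_{ij},u_j-u_i\rangle .$$

*In particular, $\kappa=0$ if and only if the signal has a circulation.*

Separation excludes circulations supported on two labels. Enough separation excludes all of them.

**Theorem 5.3 (Sharp threshold).** *If $\gamma>\log(c-1)$, then $\kappa>0$. For every $c\ge2$, there is a signal with $\gamma=\log(c-1)$ and $\kappa=0$.*

So separation always yields a loss for two labels. For three or more labels it does not, even under ordinary label noise.

**Example 5.4 (Label noise).** Let $\mathcal O=\mathcal Y=\mathbb Z_3$. Label $i$ is reported as $i+1$ with probability $2t$ and as $i+2$ with probability $t$. The rate $t\in[0,1/4]$ is unknown and may depend on the instance and the label.

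This signal is separated. Indeed, $(1-3t,2t,t)=(t',1-3t',2t')$ forces $t=t'=1/4$ in the first coordinate, and then fails in the second.

Take $w_{i,i+1}=4/15$, with $t=1/4$ in $P_{i,i+1}$, and $w_{i+1,i}=1/15$, with $t=0$ in $P_{i+1,i}$. For every $o$,

$$w_{i,i+1}P_{i,i+1}(o)-w_{i+1,i}P_{i+1,i}(o)=1/15.$$

This does not depend on $i$, so the flow is a circulation.

### 5.2 Circulation from Joint Supervision

In [1, Section 5.3], weak sources that separate individual pairs of labels are combined into a separated signal. Such a combination need not have a loss.

Let $\mathcal O$ be the set of ordered pairs $(a,b)$ of distinct labels, read as "$a$ wins against $b$". In the *comparison signal* with noise rate $\nu$, the unordered pair is uniformly distributed. Conditionally on any pair containing the true label, that label loses with probability at most $\nu$. The other outcomes are unrestricted. This is joint supervision by $\binom c2$ binary annotators.

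**Proposition 5.5 (Comparisons).** *The comparison signal is separated if and only if $\nu<1/2$. It has $\kappa>0$ if and only if $\nu<1/c$.*

For cross-entropy, a circulation with some room to spare causes outright inconsistency. For $\lambda\in(0,1)$, define

$$\mathcal D_i^\lambda=\Big\{Q\in\mathcal D_i:\ (1-\lambda)Q+\lambda q\in\mathcal D_i\ \text{ for all }q\in\textstyle\bigcup_k\mathcal D_k\Big\}.$$

**Proposition 5.6 (Cross-entropy).** *Let $\mathcal D$ be separated. Suppose that, for some $\lambda$, the families $\mathcal D_i^\lambda$ are nonempty and have a circulation. Let $\mathcal H$ shatter an infinite complete tree, and let $\mathcal T'\subseteq\mathcal T_{\mathcal D}$ be any nonempty transition model whose cross-entropy loss is bounded and satisfies [C1]. Then there are a finitely supported task for $\mathcal D$ and a constant $r>0$ such that, almost surely, every ERM over $\mathcal H\times\mathcal T'$ has risk at least $r$ for all large sample sizes.*

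This applies to the comparison signal whenever $1/c<\nu<1/2$. If $(1-\lambda)/c+\lambda\le\nu$, then $\mathcal D^\lambda$ contains the comparison signal with rate $1/c$.

### 5.3 Learning Despite Circulation

Circulations do not obstruct learning itself. If $\mathcal D$ is separated, separating hyperplanes give $\theta\in(0,1]$ and vectors $\phi_{ij}=-\phi_{ji}\in[-1,1]^{\mathcal O}$ such that

$$\langle Q,\phi_{ij}\rangle\ge\theta\qquad(i\ne j,\ Q\in\mathcal D_i).$$

These are linear *evidence* functions in the sense of [1, Proposition 5.8]. Given $m$ samples, put

$$Z(h,h')=\sum_{t=1}^m\phi_{h(x_t),h'(x_t)}(o_t),\qquad \widehat h\in\arg\min_{h\in\mathcal H}\max_{h'\in\mathcal H}Z(h',h).$$

**Proposition 5.7 (Learning by comparison).** *For every task and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$R(\widehat h)\le\frac{12\,\big(d_{\mathcal H}\log(2mc^2)+\log(8/\delta)\big)}{\theta^2m}.$$

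A table corresponds to the special case $\phi_{ij}=u_j-u_i$, in which this rule reduces to ERM.

## 6 Conclusion and Future Work

For signals given by convex families, separation suffices for learnability. The existence of a loss satisfying [C1]–[C3] is a different property. On rich classes it is equivalent to the absence of a circulation, and a table then attains the best identifiability level.

Three questions remain. First, the exponents in Theorem 4.2 and Proposition 4.4 do not match. Second, we do not know whether finite Littlestone dimension gives a loss for every separated signal. Third, our general lower bound uses the linear form of [C3]. It does not exclude losses whose excess risk is only a nonlinear function of $R(h)$, although Proposition 5.6 excludes this for cross-entropy under its assumptions.

## Broader Impact

This work is theoretical. It suggests that comparing candidate classifiers directly can be safer than fitting an annotator model when little is known about how annotators behave.

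## 7 Appendix

### 7.1 Proof of Theorem 4.2

Fix a shattered tree. For a finite word $\sigma$, write $x_t=x_{\sigma_1\cdots\sigma_{t-1}}$ for $1\le t\le|\sigma|$, and put

$$\mathcal H_\sigma=\{h\in\mathcal H:\ h(x_t)=\sigma_t\text{ for all }t\le|\sigma|\}.$$

The points $x_t$ are distinct, because hypotheses that agree with $\sigma$ before time $t$ can still take every label at $x_t$.

A *path measure* on $\sigma$ is a measure $P=\sum_tp_t\,\delta_{x_t}\otimes Q_t$ with $p_t\ge0$ and $Q_t\in\mathcal D_{\sigma_t}$. Since the families are convex and compact, so is the set of path probability measures on $\sigma$. Define

$$\operatorname{err}_P(h)=\sum_tp_t\,\mathbb 1\{h(x_t)\ne\sigma_t\},\qquad S_P(\sigma)=\inf_{h\in\mathcal H_\sigma}S_P(h).$$

The proof uses only two properties of the model.

**(U)** There is $A\ge1$ such that, for all independent $Z_1,\dots,Z_N$ with finitely supported laws $\mu_1,\dots,\mu_N$ on $\mathcal X\times\mathcal O$,

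$$\mathbb E\sup_{\ell\in\mathcal L}\frac1N\sum_{b=1}^N\big(\mu_b\ell-\ell(Z_b)\big)\le\sqrt{A/N}.$$

**(I$_{\eta,\varepsilon}$)** For every word $\sigma$, every path probability measure $P$ on $\sigma$ and every $h$,

$$S_P(h)\ge S_P(\sigma)+\eta\operatorname{err}_P(h)-\varepsilon.$$

**Lemma 7.1.** *A model of dimension $d<\infty$ satisfies (U) with $A=C_0d$, where $C_0$ is universal. An $(\eta,\varepsilon)$-identifying model satisfies (I$_{\eta,\varepsilon}$).*

*Proof.* By symmetrization, the left side of (U) is at most twice the Rademacher average of $\mathcal L$. Write $\ell=\int_0^1\mathbb 1\{\ell>a\}\,da$ and move the supremum inside the integral. On any $N$ points, the Rademacher average of a class of sets of VC dimension at most $d$ is $O(\sqrt{d/N})$ [16, Section 3]. This proves (U).

For the second claim, a path probability measure is the law of a task whose target is any member of $\mathcal H_\sigma$. ∎

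Assume now that the depth $n$ is finite, that (U) and (I$_{\eta,\varepsilon}$) hold, and that $\kappa<\eta\le1$. Restrict all losses to the finitely many points of the tree. Let $\mathcal C_\sigma$ be the closed convex hull of $\bigcup_{h\in\mathcal H_\sigma}\mathcal L_h$. These sets are nonempty and compact, and they shrink as $\sigma$ is extended. The supremum in (U) is unchanged when taken over $\mathcal C_\varnothing$.

Write $\ell\preceq_\sigma^\beta\ell'$ if

$$\langle Q,\ell(x_t)\rangle\le\langle Q,\ell'(x_t)\rangle+\beta\qquad\text{for all }t\le|\sigma|\text{ and }Q\in\mathcal D_{\sigma_t}.$$

This relation passes to prefixes of $\sigma$ and to convex combinations of $\ell$. The slacks add when it is composed.

**Lemma 7.2 (Patching).** *For every nonempty word $\sigma$ and every $\ell'\in\mathcal C_\varnothing$, there is $\ell\in\mathcal C_\sigma$ with $\ell\preceq_\sigma^\varepsilon\ell'$. If $\sigma=\tau i$ and $\ell'\in\mathcal C_{\tau j}$ with $j\ne i$, we may also require*

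$$\langle Q,\ell(x_\tau)\rangle\le\langle Q,\ell'(x_\tau)\rangle-\eta+\varepsilon\qquad\text{for all }Q\in\mathcal D_i .$$

*Proof.* Put $\eta'=0$ in the first case and $\eta'=\eta$ in the second. For every path probability measure $P$ on $\sigma$, we have

$$\min_{\ell\in\mathcal C_\sigma}\ \big[P(\ell-\ell')+\eta'p_{|\sigma|}\big]\le\varepsilon .$$

Indeed, (I$_{\eta,\varepsilon}$) gives this when $\ell'$ is one of the functions generating the relevant hull, and the inequality passes to convex combinations and limits.

The bracket is affine in $P$ and in $\ell$, and both range over compact convex sets. By the minimax theorem, one $\ell$ works for all $P$. Now take $P=\delta_{x_t}\otimes Q$. ∎

By Proposition 5.2, whose proof is independent of this section, there is a flow such that

$$\sum_{i\ne j}w_{ij}\langle P_{ij},u_j-u_i\rangle\le\kappa\qquad\text{for every table }u.\tag{1}$$

Put $W_i=\sum_jw_{ij}$ and $\bar Q_i=\sum_jw_{ij}P_{ij}/W_i\in\mathcal D_i$. If $W_i=0$, choose $\bar Q_i\in\mathcal D_i$ arbitrarily. Random words below have independent letters with law $W$.

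Let $\mathsf F(r,v,\beta)$ be the following statement.

> For every word $\sigma$ with $|\sigma|+r\le n$ and every $\ell'\in\mathcal C_\varnothing$, there are functions $\ell_\rho\in\mathcal C_{\sigma\rho}$, one for each $\rho\in\mathcal Y^r$, such that $\ell_\rho\preceq_\sigma^\beta\ell'$ and
> $$\mathbb E_\rho\ \frac1r\sum_{t=1}^r\big\langle\bar Q_{\rho_t},\ \ell_\rho(x_{\sigma\rho_1\cdots\rho_{t-1}})\big\rangle\le v .$$

It says that average loss $v$ can be reached on a new random block, at a cost of at most $\beta$ at each earlier point. Lemma 7.2 gives $\mathsf F(1,1,\varepsilon)$.

**Lemma 7.3 (Change of scale).** *Let $N\ge1$ and $\beta'=N(\beta+2\varepsilon)$. Then $\mathsf F(r,v,\beta)$ implies*

$$\mathsf F\big(Nr,\ v-g+\beta'+\sqrt{A/N},\ \beta'\big).$$

*Proof.* **Step 1: gaining $g$ at one random point.** Given $\sigma$ and $\ell'$, take the functions $\ell_\rho$ provided by $\mathsf F(r,v,\beta)$. For a word $\tau$ of length less than $r$ and a label $k$, let $\ell_{\tau k}$ be the average of $\ell_\rho$ over a random completion $\rho$ of $\tau k$. Then $\ell_{\tau k}\in\mathcal C_{\sigma\tau k}$ and $\ell_{\tau k}\preceq_\sigma^\beta\ell'$.

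The vectors $u_k=\ell_{\tau k}(x_{\sigma\tau})$ form a table. Put

$$V(\tau)=\sum_kW_k\langle\bar Q_k,u_k\rangle=\sum_{i\ne j}w_{ij}\langle P_{ij},u_i\rangle .$$

If $t$ is uniform on $\{1,\dots,r\}$ and $\tau$ is a random word of length $t-1$, then $\mathbb EV(\tau)\le v$.

For $i\ne j$, patch $\ell_{\tau j}$ along $\sigma\tau i$ using the second part of Lemma 7.2. Call the result $f_{\tau ij}$. Then $f_{\tau ij}\preceq_\sigma^{\beta+\varepsilon}\ell'$, and (1) gives

$$\sum_{i\ne j}w_{ij}\langle P_{ij},f_{\tau ij}(x_{\sigma\tau})\rangle\le\sum_{i\ne j}w_{ij}\langle P_{ij},u_j\rangle-\eta+\varepsilon\le V(\tau)-g+\varepsilon.\tag{2}$$

**Step 2: repeating on $N$ blocks.** Now let $|\sigma|+Nr\le n$ and $\ell'\in\mathcal C_\varnothing$. Draw a random word $\rho$ of length $Nr$ and split it into $N$ blocks of length $r$. Let $\sigma^b$ be $\sigma$ followed by the first $b$ blocks.

Independently in each block $b$, choose a uniform position. Let $\tau_b$ be the part of the block before that position, let $i_b$ be the letter at that position, and put $z_b=x_{\sigma^{b-1}\tau_b}$. Draw $j_b$ with probabilities $w_{i_bj}/W_{i_b}$. Given $\tau_b$ and all choices in earlier blocks, the pair $(i_b,j_b)$ has law $w$.

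Set $\ell^0=\ell'$. For $b=1,\dots,N$, apply Step 1 to $(\sigma^{b-1},\ell^{b-1})$ and select $f_{\tau_bi_bj_b}$. Patch this function along $\sigma^b$ to obtain $\ell^b\in\mathcal C_{\sigma^b}$. The function $\ell^{b-1}$ depends only on earlier blocks, so (2) yields

$$\mathbb E\langle P_{i_bj_b},\ell^b(z_b)\rangle\le v-g+2\varepsilon .$$

Also, $\ell^b\preceq_{\sigma^{b-1}}^{\beta+2\varepsilon}\ell^{b-1}$. The point $z_b$ lies on every later path with label $i_b$, and $P_{i_bj_b}\in\mathcal D_{i_b}$. Adding the slacks therefore gives

$$\ell^N\preceq_\sigma^{\beta'}\ell',\qquad \mathbb E\langle P_{i_bj_b},\ell^N(z_b)\rangle\le v-g+\beta'\quad\text{for every }b.\tag{3}$$

**Step 3: spreading the gain.** Using fresh randomness, draw $o_b\sim P_{i_bj_b}$ and put $Z_b=(z_b,o_b)$. Conditionally on $\rho$, the $Z_b$ are independent, with laws

$$\mu_b=\frac1r\sum_{t\in\text{block }b}\delta_{x_{\sigma\rho_1\cdots\rho_{t-1}}}\otimes\bar Q_{\rho_t}.$$

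The function $\ell^N$ does not depend on the $o_b$, so (3) bounds $\mathbb E\,\ell^N(Z_b)$. Applying (U) conditionally on $\rho$, we get

$$\mathbb E\,\frac1N\sum_b\mu_b\ell^N\le v-g+\beta'+\sqrt{A/N}.$$

The measures $\mu_b$ depend only on $\rho$. Hence the functions $\ell_\rho=\mathbb E[\ell^N\mid\rho]\in\mathcal C_{\sigma\rho}$ have the required properties. For words $\rho$ of probability zero, define $\ell_\rho$ by Lemma 7.2. ∎

**Lemma 7.4.** *Suppose (U) and (I$_{\eta,\varepsilon}$) hold on a complete tree of depth $n\le\infty$, with $\kappa<\eta\le1$. Then*

$$\min\{n,1/\varepsilon\}<(51A/g^2)^{4/g}.$$

*In particular, (U) and (I$_{\eta,0}$) cannot both hold on an infinite tree.*

*Proof.* Put

$$B=51A/g^2,\qquad N=\lceil16A/g^2\rceil,\qquad K=\lfloor2/g\rfloor+1.$$

Then $3N\le B$, $4/g\le B$ and $K+1\le4/g$. If the conclusion fails, then $n\ge N^K$ and $(3N)^K\varepsilon\le g/4$. Truncate the tree to depth $N^K$.

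Start from $\mathsf F(1,1,\varepsilon)$ and apply Lemma 7.3 $K$ times. The slacks satisfy $\beta_0=\varepsilon$ and $\beta_{k+1}=N(\beta_k+2\varepsilon)\le3N\beta_k$, so they never exceed $g/4$. Also $\sqrt{A/N}\le g/4$. Each application therefore lowers $v$ by at least $g/2$.

We obtain $\mathsf F(N^K,1-Kg/2,\beta_K)$ with $1-Kg/2<0$. For the empty word $\sigma$, this contradicts the nonnegativity of the losses. ∎

Theorem 4.2 follows from Lemmas 7.1 and 7.4, with $C=51C_0$. ∎

### 7.2 Proof of Theorem 4.3

An optimal table attains $\eta=\kappa$. Point-mass tasks at the root force $\eta\le1$, and Theorem 4.2 excludes $\kappa<\eta\le1$. This proves part 1.

For part 2, assume $\kappa=0$ and [C1]. For a finite measure $P$, write $G(P)=\inf_{\ell\in\mathcal L}P\ell$.

**Claim.** *Let $P_0$ be a path measure on $\sigma$, possibly zero, and let $\eta,\beta\in(0,1]$. There are an extension $\sigma'$ of $\sigma$, a path probability measure $P$ on $\sigma'$, a hypothesis $h$ and $\ell\in\mathcal L_h$ such that $P_1=P_0+\beta P$ satisfies*

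$$P_1\ell<G(P_1)+\eta\operatorname{err}_{P_1}(h).$$

Suppose not. Define

$$a(\ell)=\frac{P_0\ell-G(P_0)}{\beta}\ge0,\qquad \widetilde{\mathcal L}_h=\Big\{\frac{\ell+a(\ell)}3:\ \ell\in\mathcal L_h,\ a(\ell)\le2\Big\},$$

and discard the hypotheses for which this set is empty. The new losses take values in $[0,1]$. They satisfy (U), because additive constants cancel there.

Let $\tau$ be a word in the subtree rooted at $\sigma$. Let $P$ be a path probability measure on $\tau$ in that subtree, with all $p_t>0$, and put $P_1=P_0+\beta P$. Consider any $\ell\in\mathcal L_h$ with

$$P_1\ell<G(P_1)+\eta\beta\min_tp_t.$$

Since the Claim fails, $h$ agrees with $\tau$ in the subtree. Since $G(P_1)\le G(P_0)+\beta$, we also have $a(\ell)\le2$. Thus the retained hypotheses still shatter the subtree. Moreover, every new loss $\widetilde\ell$ satisfies $3\beta P\widetilde\ell=P_1\ell-G(P_0)$, so

$$3\beta\,\widetilde S_P(\tau)=G(P_1)-G(P_0).$$

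The failure of the Claim now gives $\widetilde S_P(h)\ge\widetilde S_P(\tau)+(\eta/3)\operatorname{err}_P(h)$ for every retained $h$. By continuity, this also holds when some $p_t$ vanish. The new model therefore satisfies (I$_{\eta/3,0}$) on an infinite tree, contradicting Lemma 7.4. This proves the Claim.

Starting from the zero measure, apply the Claim repeatedly, with parameters $\eta=1/k$ and $\beta=\beta_k$ at stage $k$. This gives increasing measures $P_k$ on nested words, and functions $\ell_k\in\mathcal L_{h_k}$, such that

$$P_k\ell_k<G(P_k)+e_k/k,\qquad e_k=\operatorname{err}_{P_k}(h_k).$$

Necessarily $e_k>0$. Choose the masses successively so that $\beta_k\le2^{-k}$ and $\beta_k\le2^{-k}e_r/r$ for every $r<k$.

The limit $P_\infty$ is a finite nonzero measure on one infinite branch, which is realized by some $h_0\in\mathcal H$. Its conditional annotation laws lie in the correct families, because these are closed and convex. The mass added after stage $k$ is at most $e_k/k$. Consequently,

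$$S_{P_\infty}(h_k)\le P_k\ell_k+\frac{e_k}k<G(P_k)+\frac{2e_k}k\le S_{P_\infty}(h_0)+\frac2k\operatorname{err}_{P_\infty}(h_k).$$

After normalization, $P_\infty$ defines a task on which the infimum in [C3] is at most $2/k$ for every $k$. ∎

### 7.3 Proof of Proposition 4.4

We use an energy-decrement argument, as in weak regularity lemmas [17]. Put $K=\lceil1/(2\varepsilon)\rceil$, and let $q_0$ be the uniform distribution on $\mathcal O$. For a sequence $h_1,\dots,h_k\in\mathcal H$ with $1\le k\le K$, let $q_r(x)$ be the Euclidean projection of $q_{r-1}(x)$ onto $\mathcal D_{h_r(x)}$. Place the function

$$\ell(x,o)=\frac18\|q_k(x)-e_o\|_2^2+\frac{k}{2K}\in[0,1]$$

in $\mathcal L_{h_k}$, where $e_o$ is the point mass at $o$.

Fix a task and such a function $\ell$. If $k<K$, append $h_0$ to the sequence. For $Q\in\mathcal D_{h_0(x)}$, the projection inequality gives

$$\|q_k(x)-Q\|_2^2-\|q_{k+1}(x)-Q\|_2^2\ge\|q_k(x)-q_{k+1}(x)\|_2^2\ge\Delta^2\,\mathbb 1\{h_k(x)\ne h_0(x)\}.$$

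The difference $\mathbb E_{o\sim Q}\|q-e_o\|_2^2-\|q-Q\|_2^2$ does not depend on $q$. Therefore

$$P\ell\ge S_P(h_0)+\Delta^2R(h_k)/8-1/(2K).$$

If $k=K$, then $P\ell\ge1/2$, whereas the one-term sequence $(h_0)$ has loss at most $1/4+1/(2K)$. Since $\Delta^2\le2$, the same inequality holds.

Finally, the model has at most $K(nc^2)^{Kd_{\mathcal H}}$ restrictions to $n$ points. Hence $2^d\le K(dc^2)^{Kd_{\mathcal H}}$, which gives the dimension bound. ∎

### 7.4 Proof of Proposition 5.2

The arrays $f_{ij}=w_{ij}P_{ij}$ arising from flows form a compact convex set. For a fixed table,

$$\min_f\sum_{i\ne j}\langle f_{ij},u_j-u_i\rangle=\min_{i\ne j}\min_{Q\in\mathcal D_i}\langle Q,u_j-u_i\rangle .$$

The minimax theorem gives the formula. For a fixed flow, the maximum over tables equals

$$\sum_{k,o}\Big(\sum_if_{ik}(o)-\sum_jf_{kj}(o)\Big)_+ .$$

For each $o$, the differences in parentheses sum to zero over $k$. So this expression vanishes exactly for circulations. ∎

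### 7.5 Proof of Theorem 5.3

Suppose there is a circulation, and choose $j$ with $W_j>0$. With the notation of Section 7.1,

$$\sum_{i\ne j}w_{ij}P_{ij}=W_j\bar Q_j.$$

Comparing total masses shows that $w_{ij}\ge W_j/(c-1)$ for some $i\ne j$. Then $P_{ij}\le(c-1)\bar Q_j$ coordinatewise, so

$$\gamma\le\mathrm{KL}(P_{ij}\,\|\,\bar Q_j)\le\log(c-1).$$

For sharpness, let $\mathcal O$ be the set of directed cycles of length two or three on $\mathcal Y$. Each arc $(i,j)$ lies in exactly $c-1$ of them, one for each choice of the successor $k\ne j$ of $j$. Let $P_{ij}$ be uniform on these cycles, and put $\mathcal D_i=\operatorname{conv}\{P_{ij}:j\ne i\}$. A cycle enters each vertex as often as it leaves it, so uniform weights $w$ give a circulation.

To compute $\gamma$, let $i\ne j$, $Q=\sum_ka_kP_{ik}$ and $Q'=\sum_kb_kP_{jk}$. If $a_k>0$ for some $k\ne j$, then $Q$ charges the two-cycle on $\{i,k\}$. That cycle avoids $j$, so $\mathrm{KL}(Q\,\|\,Q')=\infty$.

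Otherwise $Q=P_{ij}$. The cycle through $(i,j)$ in which $j$ has successor $k$ has $Q'$-mass $b_k/(c-1)$. Therefore

$$\mathrm{KL}(Q\,\|\,Q')=\frac1{c-1}\sum_{k\ne j}\log\frac1{b_k}\ge\log(c-1),$$

with equality for uniform $b$. ∎

### 7.6 Proof of Proposition 5.5

Conditionally on the pair $\{i,j\}$, label $i$ wins with probability at least $1-\nu$ under $\mathcal D_i$, and at most $\nu$ under $\mathcal D_j$. This gives separation for $\nu<1/2$. For $\nu\ge1/2$, the uniform law belongs to every family.

Put $M=\binom c2$ and take the table $u_k(a,b)=\mathbb 1\{k=b\}$. For $Q\in\mathcal D_i$ and $j\ne i$,

$$\langle Q,u_j-u_i\rangle\ge\frac{(1-\nu)-(c-1)\nu}{M}=\frac{1-c\nu}{M}.$$

Thus $\kappa>0$ for $\nu<1/c$.

For $\nu\ge1/c$, define $P_{ij}\in\mathcal D_i$ as follows. Label $i$ loses each of its comparisons with probability $1/c$. Label $j$ wins against every label outside $\{i,j\}$. All remaining comparisons are fair.

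Fix $o=(a,b)$ and put $f(i,j)=MP_{ij}(o)$. Then $f(a,j)=1-1/c$ and $f(b,j)=1/c$ for all $j$. For $i\notin\{a,b\}$, we have $f(i,a)=1$, $f(i,b)=0$, and $f(i,j)=1/2$ otherwise. Summing, the inflow and the outflow both equal

- $c-2+1/c$ at $a$;
- $1-1/c$ at $b$;
- $(c-1)/2$ at every other label.

Uniform weights therefore give a circulation. ∎

### 7.7 Proof of Proposition 5.6

Let $b$ bound the cross-entropy loss, and divide the loss by $b$. The families $\mathcal D_i^\lambda$ are compact and convex, so they form a signal, and its table margin is zero.

Suppose (I$_{0,0}$) holds for $\mathcal D$. Let $P$ be a path probability measure on $\sigma$ for $\mathcal D^\lambda$, and let $\ell'\in\mathcal L_h$ come from $T\in\mathcal T'$. Define

$$q_t=T(x_t)_{h(x_t)},\qquad P''=\sum_tp_t\,\delta_{x_t}\otimes q_t,\qquad P'=(1-\lambda)P+\lambda P''.$$

Then $P'$ is a path probability measure on $\sigma$ for $\mathcal D$.

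Any loss $\ell$ belonging to a hypothesis in $\mathcal H_\sigma$ predicts some $q_t'\in\mathcal D_{\sigma_t}$ at $x_t$. Hence

$$P''\ell-P''\ell'=\frac1b\sum_tp_t\,\mathrm{KL}(q_t\,\|\,q'_t)\ge\frac\gamma b\operatorname{err}_P(h).$$

Combining this with (I$_{0,0}$) gives

$$(1-\lambda)P\ell'+\lambda P''\ell'\ \ge\ S_{P'}(\sigma)\ \ge\ (1-\lambda)S_P(\sigma)+\lambda P''\ell'+\frac{\lambda\gamma}b\operatorname{err}_P(h).$$

So (I$_{\eta,0}$) holds for $\mathcal D^\lambda$ with $\eta=\min\{1,\lambda\gamma/b\}>0$. This contradicts Lemma 7.4.

It follows that $S_P(h)<S_P(\sigma)$ for some $h$, some $\sigma$ and some path probability measure $P$ on $\sigma$ for $\mathcal D$. By continuity, we may assume that all $p_t>0$. Since $P$ has finite support, $S_{\widehat P}\to S_P$ uniformly over $\mathcal H$, almost surely. Every ERM thus eventually lies outside $\mathcal H_\sigma$, and has risk at least $\min_tp_t$. ∎

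### 7.8 Proof of Proposition 5.7

Put $\Lambda=d_{\mathcal H}\log(2mc^2)+\log(8/\delta)$, and condition on the sampled instances. Let $k(h)$ be the number of them on which $h\ne h_0$.

The statistic $Z(h_0,h)$ is a sum of $k(h)$ independent variables in $[-1,1]$, each with mean at least $\theta$. Hoeffding's lemma gives $\mathbb Ee^{-\theta Z(h_0,h)}\le e^{-k(h)\theta^2/2}$. By Markov's inequality and Natarajan's lemma, with probability at least $1-\delta/2$,

$$Z(h_0,h)\ge\theta k(h)/2-\Lambda/\theta\qquad\text{for all }h .$$

On this event, antisymmetry and the definition of $\widehat h$ give

$$Z(h_0,\widehat h)\le\max_{h'}Z(h',\widehat h)\le\max_{h'}Z(h',h_0)\le\Lambda/\theta.$$

Therefore $k(\widehat h)\le4\Lambda/\theta^2$.

The relative VC inequality [16, Theorem 5.1], applied to the sets $\{h\ne h_0\}$, states that with probability at least $1-\delta/2$,

$$R(h)\le k(h)/m+2\sqrt{R(h)\Lambda/m}\qquad\text{for all }h.$$

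Hence $R(\widehat h)\le2k(\widehat h)/m+4\Lambda/m\le12\Lambda/(\theta^2m)$. ∎
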